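\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sch}{\mathbb{S}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Diag}{\mathrm{Diag\,}}
\newcommand{\p}{\mathfrak{p}}

\begin{document}

\title{\textbf{Block-Constant Tensor Maps Have a Basis in Every Dimension Exactly up to Order Eight}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The calculus for spectral functions developed in \cite{SendovB} rests on block-constant tensors, whose entries do not distinguish between indexes carrying equal eigenvalues. We ask whether the polynomial block-constant maps from $\R^n$ to the $k$-tensors on $\R^n$ have a basis over the polynomials. We show that they have one for every $n$ if, and only if, $k\le 8$. For $k\ge 9$ there is a basis when $n\le 6$ and none when $n\ge 8$. In order nine the only symmetry class without a basis is $(3,3,3)$. It follows that the ideal of the big diagonal of $n$ points in $\R^d$ is free over one set of coordinates when $n\le 6$, and is not free when $n\ge 8$ and $d\ge 4$.
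\end{abstract}

\noindent {\bf Keywords:} block-constant tensor, spectral function, free module, braid arrangement, big diagonal, chordal graph.

\noindent {\bf Mathematics Subject Classification (2020):} primary: 15A69; 13C10, secondary: 15A72; 52C35.

%**********************************************************************
\section{Introduction}

This paper is about the supply of {\it block-constant} maps. Such a map assigns to every $\mu\in\R^n$ a $k$-tensor $T(\mu)$ on $\R^n$ in such a way that
$$
T(\mu)^{i_1...i_k}=T(\mu)^{j_1...j_k}\quad\mbox{whenever}\quad \mu_{i_s}=\mu_{j_s}\mbox{ for all } s=1,...,k.
$$
Sendov used these maps to differentiate spectral functions by means of his generalized Hadamard product \cite{SendovA}, \cite{SendovB}. Here $\mu$ is the vector of eigenvalues of a symmetric matrix $V(\Diag\mu)V^T$. Block-constancy makes his tensors $V(\Diag^{\sigma}T(\mu))V^T$ independent of the choice of eigenvectors \cite[Lemma~5.3]{SendovB}, and it is the hypothesis of both main theorems of that work.

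It is natural to want a list of all block-constant maps. The polynomial ones form a module over the polynomials in $\mu$, and the best possible list would be a basis: $n^k$ maps in terms of which every other one is written uniquely, with polynomial coefficients. For $k=1$ the vectors $(\mu_1^j,...,\mu_n^j)$, $0\le j<n$, are a basis. Their tensor products already fall short for $k=2$. Indeed, in every combination of these products $T^{11}-T^{12}-T^{21}+T^{22}$ is divisible by $(\mu_1-\mu_2)^2$, while the matrix whose only nonzero entry is $T^{11}=\prod_{b>1}(\mu_1-\mu_b)$ is block-constant. So for which orders $k$ is there a basis in every dimension? The answer turns out to be: precisely for $k\le 8$.

Some symmetry classes of block-constant maps have been studied under other names. Vectors and skew-symmetric tensors are the logarithmic fields of the braid arrangement, and their freeness is classical, see \cite{Saito}, \cite{OT}. Symmetric tensors are the symbols of the differential operators of Holm \cite{Holm}, for which Nakashima \cite{Nakashima} found a basis in order two. For general arrangements, freeness in order one does not imply freeness in order two \cite{AN}.

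The closest results are on the dual side. The dual of our module is a graded part of the ideal of polynomials in $n$ points of $\R^d$ that vanish whenever two of the points meet. Haiman \cite{Haiman} deduced from his polygraph theorem that for $d=2$ this ideal is free over one set of coordinates. By duality, this takes care of symmetric tensors of all orders. Gorsky and Hogancamp \cite{GH} treated the ideal with an additional set of anticommuting variables, which corresponds to hook shapes. We claim no novelty for these classes, although our argument recovers them. Haiman conjectured that his polygraph theorem holds for all $d$, which would have given a basis in every order. Ercan \cite{Ercan} recently disproved that conjecture for $n\ge6$ and $d\ge3$. Its failure does not decide our question: for six points we find that the ideal is free for every $d$.

We proceed as follows. Section~\ref{sec-not} fixes the notation and passes to the dual module. Section~\ref{sec-three} collects what we need about three subspaces of a vector space, and Section~\ref{sec-crit} turns it into a freeness criterion that can be checked by counting. The main results are Theorem~\ref{positive}, which gives bases up to order eight and for an infinite family of symmetry classes, and Theorem~\ref{negative}, in which a product of three determinants rules out a basis for $k\ge9$, $n\ge8$. The last section shows that there is always a basis for $n\le6$. The only pairs $(k,n)$ that we leave undecided are those with $n=7$ and $k\ge9$.

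%**********************************************************************
\section{Notation and definitions}
\label{sec-not}

We write $\N_n=\{1,...,n\}$ and $R=\R[x_1,...,x_n]$, where $x_a$ is the $a$-th coordinate of $\mu$. The cases $n\le2$ are trivial, so we assume $n\ge3$. By $B^{k,n}$ we denote the $R$-module of polynomial block-constant maps with values in the $k$-tensors on $\R^n$. For a partition $\lambda$ of $k$, let $B^{\lambda,n}$ be its image under a Young symmetrizer of shape $\lambda$. Then $B^{k,n}$ is a direct sum of copies of the modules $B^{\lambda,n}$. Recall that a finitely generated graded direct summand of a free $R$-module is free.

The Schur functor of $\lambda$ is $\Sch_\lambda$. We use the Pieri, Littlewood--Richardson and Cauchy formulae as found in \cite{FH}.

A graph on $\N_n$ is identified with its set of edges, and $K_n$ is the complete graph. A graph is {\it chordal} if it has an {\it elimination order}, that is, an order of the vertices in which the lower neighbours of each vertex form a clique. It is a {\it unit interval graph} if its vertices can be placed on the real line so that two are adjacent exactly when their distance is less than one. In the left-to-right order of such a graph, the lower neighbours of a vertex form a clique, and so do the upper ones.

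For an edge $e=ab$ of $K_n$ we put $\xi_e=x_a-x_b$ and $\alpha_e=z_a-z_b$, where $z_1,...,z_n$ are new variables. The signs will not matter.

\begin{definition} \rm
A {\it system} is a finite-dimensional real vector space $M$ together with a subspace $M_e$ for every $e\in K_n$. Its module is
$$
J(M)=\{F\in R\otimes M \,|\, F\in R\otimes M_e+\xi_eR\otimes M \mbox{ for all } e\in K_n\}.
$$
We say that $M$ is {\it free} if $J(M)$ is a free $R$-module.
\end{definition}

Subspaces and quotients of $M$ are systems, with the intersections and the images of the $M_e$. We also set
$$
(M^*)_e=M_e^{\perp},\qquad (M\otimes P)_e=M_e\otimes P+M\otimes P_e,
$$
and let $(\Sch_\lambda M)_e$ be the kernel of $\Sch_\lambda M\rightarrow\Sch_\lambda(M/M_e)$. The standard decompositions of Schur functors are natural, so they hold for systems.

Three kinds of systems will be used. For a graph $G$, let $[G]$ be the one-dimensional system with $[G]_e=0$ if, and only if, $e\in G$. It is free, since $J([G])=R\prod_{e\in G}\xi_e$. Tensoring with $[G]$ removes the conditions at the edges outside $G$. Next, let $Z$ be the span of $z_1,...,z_n$, with $Z_e=\R\alpha_e$. Finally, let $E\subset Z$ be the span of the $\alpha_e$, so that $Z\cong E\oplus[K_n]$.

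\begin{lemma}
\label{dual}
The modules $J(M)$ and $J(M^*)$ are reflexive and dual to each other. In particular, $B^{k,n}$ is free if, and only if, $Z^{\otimes k}$ is, and $B^{\lambda,n}$ is free if, and only if, $\Sch_\lambda Z$ is.
\end{lemma}

\begin{proof}
Both modules are defined by divisibility conditions. Hence they are the intersections of their localizations at the primes of height one, and are reflexive. It remains to see that the pairing $\langle T,F\rangle/\prod_e\xi_e$ is perfect at each such prime. This is clear unless the prime is some $(\xi_e)$. In that case write $M=M_e\oplus C$. The two localizations are generated by $M_e\oplus\xi_eC$ and by $\xi_eM_e^*\oplus C^*$, which are dual under the pairing.

The space $(Z^{\otimes k})_{ab}$ is spanned by the differences of two tensors $z_{i_1}\otimes\cdots\otimes z_{i_k}$ that differ by the replacement of one index $a$ with $b$. Since block-constancy can be tested one index at a time, $B^{k,n}=J((Z^{\otimes k})^*)$. This identification respects permutations of the indexes.
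\end{proof}

By Pieri's formula, $\Sch_\lambda Z$ is the direct sum of $\Sch_\lambda E$ and of certain $\Sch_\nu E$ with $\nu\subset\lambda$. Thus we may work with $E$.

%**********************************************************************
\section{Three subspaces of a vector space}
\label{sec-three}

Call a set $X\subset K_n$ a {\it plane} if it is a triangle or a pair of disjoint edges. In this section we fix a plane $X$ and forget the subspaces $M_e$ with $e\notin X$. The module defined by the remaining conditions is $J_X(M)$. We rely on the following classical fact, which is the case $D_4$ of \cite{Gabriel}.

\begin{theorem}
A finite-dimensional vector space with at most three marked subspaces is a direct sum of one-dimensional such objects and, when there are three subspaces, copies of the object $U$ consisting of a two-dimensional space with three distinct lines.
\end{theorem}

The one-dimensional summands are the systems $[G]$ with $G\subset X$. We define the {\it type} of $M$ at $X$ to be $\tau_X(M)=(\tau_3,\tau_2)$, where $\tau_3$ counts the summands that are graphs with three edges, and $\tau_2$ counts those that are graphs with two edges or copies of $U$.

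\begin{lemma}
\label{types}
\begin{enumerate}
\item The module $J_X(M)$ has a homogeneous basis of $\dim M$ elements, whose degrees are at most three and add up to $\sum_{e\in X}\dim M/M_e$. Exactly $\tau_3$ of them have degree three and $\tau_2$ have degree two.
\item If $e,f\in X$ are distinct and $M_g=M$ for any other $g\in X$, then $\tau_X(M)=(0,\dim M/(M_e+M_f))$.
\item The type of $\Sym^iU$ is $(1,0)$ for $i=0$, $(0,1)$ for $i=1$, and $(0,0)$ for $i\ge2$. The type of $\Lambda^2U$ is $(0,0)$.
\item If $\tau_X(M)=(\tau_3,\tau_2)$, then $\tau_X(M\otimes E)=(n-3)(\tau_3,\tau_2)+(0,\tau_3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is clear for graphs. For $U$, let the lines be spanned by $s$, $t$, $s-t$, and let the corresponding linear forms be $\xi$, $\eta$, $\xi-\eta$. The elements of $J_X(U)$ are $\eta f s+\xi g t$ with $f+g$ divisible by $\xi-\eta$. So $\eta s-\xi t$ and $(\xi-\eta)\eta s$ are a basis, as required. In particular, the type does not depend on the decomposition.

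The second part is immediate. In the third, the subspaces of $\Sym^iU$ are the kernels of the evaluations of a binary form at three distinct points of the projective line. For $i\ge2$ these evaluations are independent, so all summands are graphs with at most one edge. The system $\Lambda^2U$ is the graph without edges.

For disjoint edges the last part follows from the second. For a triangle, $E$ is the sum of $U$ and $n-3$ copies of $[X]$. We have $[X]\otimes U=U$, while $U\otimes U$ and the products of $U$ with smaller graphs have type $(0,0)$ by the preceding parts.
\end{proof}

%**********************************************************************
\section{A freeness criterion}
\label{sec-crit}

Our criterion reduces freeness to a count in codimension two. Reductions of this kind are familiar for arrangements, see \cite{Yoshinaga}. We start with a standard depth argument.

\begin{lemma}
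\label{lift}
Let $0\rightarrow A'\rightarrow A\rightarrow C$ be an exact sequence of finitely generated $R$-modules. Suppose that $A'$ is free, $A$ is reflexive, and $C$ has no associated prime of height three or more. If $f\in C$ lies in the image of $A_\p$ for every prime $\p$ of height at most two, then $f$ lies in the image of $A$.
\end{lemma}

\begin{proof}
Let $I$ be the image and $I'=I+Rf$. If $I'\ne I$, localize at a minimal prime $\p$ of the support of $I'/I$. Then $H^0_\p(I'/I)\ne0$, and $\p$ has height at least three. The hypotheses give $H^1_\p(A)=H^2_\p(A')=0$, hence $H^1_\p(I)=0$. They also give $H^0_\p(I')=0$. Therefore $H^0_\p(I'/I)=0$, a contradiction.
\end{proof}

\begin{definition} \rm
Let $0=M^{(0)}\subset\cdots\subset M^{(r)}=M$ be subspaces of a system. The systems $N^i=M^{(i)}/M^{(i-1)}$ are the {\it factors} of this filtration. The filtration is {\it tight} if $\tau_X(M)=\sum_i\tau_X(N^i)$ for every plane $X$.
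\end{definition}

\begin{proposition}
\label{criterion}
Let $M$ have a tight filtration with factors $N^i$, and let $P$ be a direct summand of a tensor power of $E$. If every $N^i\otimes P$ is free, then so is $M\otimes P$.
\end{proposition}

\begin{proof}
For every plane $X$ we have exact sequences
\begin{equation}
\label{seq}
0\rightarrow J_X(M^{(i-1)})\rightarrow J_X(M^{(i)})\rightarrow J_X(N^i).
\end{equation}
All the right-hand maps are onto exactly when the Hilbert series of $J_X(M)$ is the sum of those of the $J_X(N^i)$. The numbers $\dim M$ and $\dim M_e$ are additive in any filtration. So, by Lemma~\ref{types}(1), tightness is equivalent to the surjectivity of these maps for all $X$.

The subspaces $M^{(i)}\otimes P$ filter $M\otimes P$ with factors $N^i\otimes P$. (For each $e$, use a basis of $M$ adapted both to the filtration and to $M_e$.) This filtration is tight when $P$ is a tensor power of $E$, by Lemma~\ref{types}(4). Surjectivity passes to direct summands, so it is tight for our $P$. We may therefore drop $P$ from the notation.

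If $\p$ has height at most two, the edges with $\xi_e\in\p$ all lie in one plane $X$, and $J$ agrees with $J_X$ after localization at $\p$. Hence $J(M^{(i)})\rightarrow J(N^i)$ is onto at $\p$. If its kernel $J(M^{(i-1)})$ is free, then it is onto by Lemma~\ref{lift}, and $J(M^{(i)})$ is free as well. Induction on $i$ finishes the proof.
\end{proof}

%**********************************************************************
\section{Filtrations of tensors by graphs}

Suppose that a system $M$ has a totally ordered basis, whose members we call monomials, and filter $M$ by the spans of the initial segments. The factor at a monomial is a graph. It contains the edge $e$ if, and only if, that monomial is not the largest monomial of any element of $M_e$. We apply this to exterior and to symmetric powers, ordering monomials by a weight and breaking ties arbitrarily.

\subsection{A family of filtrations: exterior powers}

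\begin{proposition}
\label{exterior}
Let $G$ be a chordal graph with elimination order $1<\cdots<n$. For $I\subset\{2,...,n\}$, let $G_I$ be obtained from $G$ by deleting the edges whose upper endpoint is in $I$. Then $[G]\otimes\Lambda^aE$ has a tight filtration with factors $[G_I]$, $|I|=a$. If $G$ is a unit interval graph in its left-to-right order, then every $G_I$ is chordal.
\end{proposition}

\begin{proof}
Put $t_c=z_c-z_1$, so that $t_1=0$ and $t_2,...,t_n$ is a basis of $E$. Give $t_I=\bigwedge_{c\in I}t_c$ the weight $\sum_{c\in I}c$. For an edge $bc\in G$ with $b<c$, the corresponding subspace has the basis $(t_c-t_b)\wedge t_{I\setminus c}$, where $I$ runs over the sets containing $c$. The largest monomials of these elements are the $t_I$. So the factors are as claimed.

Fix a plane $X$. If $|X\cap G|\le1$, all types vanish. If $|X\cap G|=2$, the two edges have different upper endpoints, since otherwise the third edge of their triangle would be in $G$. So $\binom{n-3}{a}$ factors contain both edges, in agreement with Lemma~\ref{types}(2). If $X\subset G$ is a triangle $b<c<d$, then $G_I$ keeps three of its edges when $c,d\notin I$, two when $c\in I$ and $d\notin I$, and at most one otherwise. The types add up to $\big(\binom{n-3}{a},\binom{n-3}{a-1}\big)$. This is the type of the $a$-th exterior power of the sum of $U$ and $n-3$ copies of $[X]$.

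For the last claim, move the vertices of $I$ to the end of the order. The neighbours in $G_I$ of $c\in I$ are its upper neighbours in $G$ that lie outside $I$. They form a clique in $G_I$, so the new order is an elimination order.
\end{proof}

Applying Propositions~\ref{exterior} and \ref{criterion} twice, we obtain the following.

\begin{corollary}
\label{twocol}
If $G$ is a unit interval graph, then $[G]\otimes\Lambda^aE\otimes\Lambda^bE$ is free for all $a,b\ge0$.
\end{corollary}

\subsection{A second family of filtrations: symmetric powers}

We say that $G$ is a {\it two-clique graph} if $\N_n$ is the disjoint union of cliques $L\ne\emptyset$ and $K$, and $K$ is ordered so that the neighbours in $K$ of each vertex of $L$ form an initial segment. Let $E_L$ be the quotient of $E$ by the span of the $\alpha_e$ with $e\subset L$. Note that $E_L=E$ when $|L|=1$.

Given nonnegative integers $m=(m_c)_{c\in K}$, let $G_m\subset G$ consist of
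\begin{itemize}
\item all edges inside $L$;
\item the edges $uc\in G$ with $u\in L$, $c\in K$, and $m_c=0$;
\item the edges $cc'$ with $c<c'$ in $K$ and $m_c-m_{c'}\in\{0,1\}$.
\end{itemize}
Up to the direction of the order, the last rule is that of the statistic dinv, which appears in the Hilbert series of Haiman's ideal, see \cite[Theorem~1.24]{GH}.

\begin{proposition}
\label{symmetric}
For a two-clique graph $G$, the system $[G]\otimes\Sym^dE_L$ has a tight filtration with factors $[G_m]$, $\sum m_c=d$. Every $G_m$ is a unit interval graph.
\end{proposition}

\begin{proof}
The classes $t_c$ of $z_c-z_u$, where $c\in K$ and $u\in L$, form a basis of $E_L$. Choose numbers $\epsilon_c\in(0,1)$ strictly increasing in $c$, and give the monomial $\prod t_c^{m_c}$ the weight $\sum_c(m_c^2+\epsilon_cm_c)$.

The subspace of an edge inside $L$ is zero. That of $uc\in G$ is spanned by the monomials divisible by $t_c$. That of $cc'$ is spanned by the differences of monomials that become equal when $t_c=t_{c'}$. In each class of such monomials, the one of least weight is the one with $m_c-m_{c'}\in\{0,1\}$. So the factors are the $[G_m]$.

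Place $c\in K$ at the point $m_c+\epsilon_c$. Place $u\in L$ at $\theta_u-1$, where $\theta_u\in(0,1)$ is chosen so that $\epsilon_c<\theta_u$ exactly when $uc\in G$. This realizes $G_m$ as a unit interval graph.

To check tightness, fix a plane $X$. We may assume that $|X\cap G|\ge2$.
\begin{description}
\item[Case 1.] $X\cap G=\{e,f\}$. By Lemma~\ref{types}(2) we must show that the number of $m$ with $e,f\in G_m$ is the dimension of $\Sym^d(E_L/\langle\alpha_e,\alpha_f\rangle)$. The monomials with $e\in G_m$ form a basis modulo $\alpha_e$, and likewise for $f$. So the claim holds if one of $\alpha_e,\alpha_f$ is zero in $E_L$, or if they involve disjoint sets of the variables $t_c$. The only other possibility is $e=uc$, $f=cc'$ with $uc'\notin G$. Then $c<c'$, so both edges survive exactly when $m_c=m_{c'}=0$, as needed.
\item[Case 2.] $X\subset G$ is a triangle with at least two vertices in $L$. Its three subspaces are spanned by monomials, so at $X$ the system is the direct sum of the factors.
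\item[Case 3.] $X\subset G$ has vertices $u\in L$ and $c<c'$ in $K$. Fixing the other exponents, we get a summand $\Sym^iU$, with $i=m_c+m_{c'}$. For $i=0$ its factor has three edges of $X$. For $i=1$ the two factors have two edges and one edge. For $i\ge2$ each factor has at most one. This agrees with Lemma~\ref{types}(3).
\item[Case 4.] $X$ has vertices $c<c'<c''$ in $K$. Fixing the other exponents, we get a summand $\Sym^i(U\oplus[X])$, of type $(1,0)$ for $i=0$ and $(1,1)$ for $i\ge1$. The triples $(m_c,m_{c'},m_{c''})$ that keep three edges are
$$
(j,j,j),\quad (j+1,j,j),\quad (j+1,j+1,j),\qquad j\ge0,
$$
one for each sum $i\ge0$. Those that keep exactly two are
$$
(j,j+1,j),\quad (j+1,j,j+1),\quad (j+2,j+1,j),\qquad j\ge0,
$$
one for each sum $i\ge1$.
\end{description}
In all cases the types add up.
\end{proof}

\subsection{Lowering the order by one}

For $|L|=2$, Proposition~\ref{symmetric} handles only a quotient of $\Sym^dE$. The next result shows that, inside $\Sym^2E\otimes\Sym^dE$, the parts it misses fit together into a tensor system of lower order.

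\begin{proposition}
\label{lower}
For $d\ge1$, the system $M=\Sym^2E\otimes\Sym^dE$ has a tight filtration whose first factor is $\Lambda^2E\otimes\Sym^{d-1}E$ and whose other factors are unit interval graphs. Each of these graphs either has an isolated vertex, or is of the form $G_m$ with $|L|=2$ and $\sum m_c=d$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{symmetric} to $\Sym^2E$, with $G=K_n$, $L=\{1\}$, and $t_c=z_c-z_1$. The factor at $t_c^2$ is the complete graph on $\N_n\setminus c$ with $c$ isolated. It is a two-clique graph with $L=\{c\}$. The factor at $t_ct_{c'}$, $c<c'$, is the graph $G^{cc'}$ obtained from $K_n$ by deleting every edge with upper endpoint $c$ or $c'$, except $cc'$. It is a two-clique graph with $L=\{c,c'\}$, the other vertices being taken in decreasing order. As in the proof of Proposition~\ref{criterion}, tensoring with $\Sym^dE$ gives a tight filtration of $M$.

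Write $G=G^{cc'}$ and $\alpha=t_c-t_{c'}$. Multiplication by $\alpha$ identifies $[G\setminus cc']\otimes\Sym^{d-1}E$ with a subsystem of $[G]\otimes\Sym^dE$, and gives the sequence
\begin{equation}
\label{delcon}
0\rightarrow[G\setminus cc']\otimes\Sym^{d-1}E\rightarrow[G]\otimes\Sym^dE\rightarrow[G]\otimes\Sym^dE_{\{c,c'\}}\rightarrow0.
\end{equation}
We claim that this two-step filtration is tight. Unless $X$ is a triangle of $G$ containing $cc'$, the line $\R\alpha$ has a complement in $E$ containing $\alpha_e$ for all other edges $e\in X\cap G$. Then (\ref{delcon}) splits at $X$. If $X$ is such a triangle, then (\ref{delcon}) is a direct sum of trivial filtrations and of sequences
$$
0\rightarrow[X\setminus cc']\otimes\Sym^{i-1}U\rightarrow\Sym^iU\rightarrow[\{cc'\}]\rightarrow0,\qquad i\ge1.
$$
By Lemma~\ref{types}, the three types are $(0,1)$, $(0,1)$, $(0,0)$ for $i=1$, and all vanish for $i\ge2$. This proves the claim.

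Now define $\psi:\Lambda^2E\otimes\Sym^{d-1}E\rightarrow M$ by
$$
\psi\big((t_c\wedge t_{c'})\otimes g\big)=t_ct_{c'}\otimes(t_c-t_{c'})g.
$$
This map is injective. On both sides, the subspace of an edge $bc$, $b<c$, is the kernel of the substitution $t_c\mapsto t_b$ (recall that $t_1=0$). The substitution carries $\psi$ to the same injective map in one variable fewer. Hence $\psi$ is an isomorphism of systems onto its image $M'$.

By Proposition~\ref{exterior} for $K_n$, the graphs $G^{cc'}\setminus cc'$ are the factors of a tight filtration of $\Lambda^2E$. So $\tau_X(M')$ and $\dim M'_e$ are the sums, over $c<c'$, of the same quantities for the left-hand terms of (\ref{delcon}).

Let $C^1,...,C^r$ be the right-hand terms of (\ref{delcon}) together with the factors of $M$ at the monomials $t_c^2$. The filtration of $M$ induces one of $M/M'$, whose factors are the $C^i$ as vector spaces. In the $i$-th factor, the subspace of an edge $e$ contains $C^i_e$. But
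$$
\sum_i\dim C^i_e=\dim M_e-\dim M'_e=\dim(M/M')_e,
$$
so these inclusions are equalities, and the factors are the $C^i$ as systems. We also have $\tau_X(M)=\tau_X(M')+\sum_i\tau_X(C^i)$. It remains to filter each $C^i$ by Proposition~\ref{symmetric}.
\end{proof}

We can now prove our first main result.

\begin{theorem}
\label{positive}
The module $B^{\lambda,n}$ is free for every $n$ in each of the following cases:
\begin{enumerate}
\item $\lambda_2\le3$ and $\lambda_3\le2$;
\item $|\lambda|\le9$ and $\lambda\ne(3,3,3)$.
\end{enumerate}
In particular, $B^{k,n}$ is free for all $k\le8$ and all $n$.
\end{theorem}

\begin{proof}
Both families of shapes are closed under removing boxes, so it suffices to show that $\Sch_\lambda E$ is free. Let $a,b\ge0$ be the lengths of the first two columns of $\lambda$, and let $\rho$ be the shape formed by the other columns. Put $P=\Lambda^aE\otimes\Lambda^bE$. Then $\Sch_\lambda E$ is a summand of $\Sch_\rho E\otimes P$.

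In the first case $\rho$ is empty, or equals $(d+1)$ or $(d,1)$ for some $d$. If it is empty, we use Corollary~\ref{twocol} with $G=K_n$. Otherwise $\Sch_\rho E$ is a summand of $E\otimes\Sym^dE$. Proposition~\ref{exterior}, applied to $K_n$ and the first exterior power, filters $E$ by two-clique graphs $G$ with $|L|=1$. Proposition~\ref{symmetric} filters each $[G]\otimes\Sym^dE$ by unit interval graphs. By Corollary~\ref{twocol} and Proposition~\ref{criterion}, $E\otimes\Sym^dE\otimes P$ is free.

This covers all shapes with at most seven boxes. In the second case only $(4,4)$, $(5,4)$ and $(4,4,1)$ remain. For each of them $\rho=(d,2)$, so $\Sch_\lambda E$ is a summand of $\Sym^2E\otimes\Sym^dE\otimes P$. By Proposition~\ref{lower} and Corollary~\ref{twocol}, this system is free provided that $\Lambda^2E\otimes\Sym^{d-1}E\otimes P$ is. The latter is a summand of $E^{\otimes(|\lambda|-1)}$. This settles $(4,4)$, hence all shapes with eight boxes, and then $(5,4)$ and $(4,4,1)$.
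\end{proof}

\begin{note} \rm
The filtrations also give degrees. In a tight filtration by graphs, a factor $[G]$ contributes a basis element of degree $|G|$ to $J$, and so a block-constant map of degree $\binom n2-|G|$. For example, $B^{2,3}$ has a basis with degrees $0,1,1,2,2,2,2,2,3$.
\end{note}

%**********************************************************************
\section{A determinant obstruction}

We now show that the exception in Theorem~\ref{positive} is a real one. If $\Sch_{(3,3,3)}E$ were free for $n=8$, then a certain product of three determinants in seven points of $\R^4$ would extend to eight points. The following lemma shows that there is no room for such an extension.

\begin{lemma}
\label{vanish}
Let $n=8$. In the system $\Sch_{(3,3,3,3)}E$, the subspaces of the $27$ edges other than $78$ have zero intersection.
\end{lemma}

\begin{proof}
Let $H_e\subset E^*$ be the annihilator of $\alpha_e$. Dually, we must show that the spaces $\Sch_{(3,3,3,3)}H_e$, $e\ne78$, span $\Sch_{(3,3,3,3)}E^*$. By the Cauchy formula for exterior powers, $\Sch_{(3,3,3,3)}H$ is, naturally in $H$, the space of $SL_3$-invariants of degree $12$ in the exterior algebra $\Lambda(H\otimes\R^3)$. Since we can project onto the invariants, it is enough to show that every invariant of degree $12$ in $\Lambda(E^*\otimes\R^3)$ lies in the subspace
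$$
W=\sum_{e\ne78}\Lambda(H_e\otimes\R^3).
$$
We write $\equiv$ for congruence modulo $W$.

Let $u_2,...,u_8$ be the basis dual to $z_2-z_1,...,z_8-z_1$. The exterior algebra has generators $u_c^i$, $i=1,2,3$. Put
$$
w_c=(u_c^2u_c^3,\;u_c^3u_c^1,\;u_c^1u_c^2),\qquad s_c=u_c^1u_c^2u_c^3,\qquad (cd)=\sum_{i=1}^3u_c^iw_d^i.
$$
The space $H_{1c}$ is spanned by the $u_b$ with $b\ne c$. So any monomial in which one of the seven indexes is absent lies in $W$. The space $H_{cd}$ is spanned by $u_c+u_d$ and the other $u_b$. Let $cd\ne78$, and let $\pi$ involve only the other five indexes. Expanding products of two, and of three, of the elements $u_c^i+u_d^i$, we find
\begin{equation}
\label{rel}
u_c^iu_d^j\,\pi\equiv-u_d^iu_c^j\,\pi=u_c^ju_d^i\,\pi,\qquad (cd)\,\pi\equiv-(dc)\,\pi.
\end{equation}

We claim that, for distinct $a,b,c,d$ and for $\pi$ in the other three indexes,
\begin{equation}
\label{two}
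(ab)(cd)\,\pi\equiv0\quad\mbox{unless}\quad\{7,8\}\subset\{a,b,c,d\}.
\end{equation}
Indeed, by (\ref{rel}) the class of this element changes sign when we exchange the indexes in the first and second places, in the third and fourth, or in the first and third. So it is alternating in $a,b,c,d$, and $(ab)(cd)\pi\equiv(cd)(ab)\pi$. But $(ab)$ and $(cd)$ have odd degree, so they anticommute. This proves (\ref{two}).

Now take an invariant of degree $12$. We may assume that it is homogeneous of degree $1$, $2$ or $3$ in each of the seven indexes. Then there are two more indexes of degree one than of degree three. Apart from factors $s_c$, it is a multilinear invariant of vectors $(u_c^1,u_c^2,u_c^3)$ and covectors $w_c$. The first fundamental theorem for $SL_3$ \cite{Weyl} says that such invariants are spanned by products of pairings, determinants of three vectors, and determinants of three covectors.

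A product containing a determinant of three vectors is in $W$ by the first relation in (\ref{rel}), because two of its three indexes form an edge other than $78$. In the other products every vector is paired with a covector. So they have one of the forms
$$
(ab)(cd)(gh)\,s_l\qquad\mbox{or}\qquad(ab)(cd)\det(w_g,w_h,w_l).
$$
In the first form, some two of the three pairings do not together contain both $7$ and $8$, so (\ref{two}) applies. In the second form, by (\ref{two}) we may assume that $\{7,8\}\subset\{a,b,c,d\}$. If $\{a,c\}=\{7,8\}$, we replace $(ab)$ by $-(ba)$. Hence, exchanging the pairings if necessary, we may assume that $b\in\{7,8\}$. The entries of the covectors commute, so Cramer's rule gives
\begin{align*}
(ab)\det(w_g,w_h,w_l)={}&(ag)\det(w_b,w_h,w_l)+(ah)\det(w_g,w_b,w_l)\\
&+(al)\det(w_g,w_h,w_b).
\end{align*}
After multiplication by $(cd)$, each term on the right has $b$ outside its two pairings, and lies in $W$ by (\ref{two}).
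\end{proof}

\begin{theorem}
\label{negative}
For $n\ge8$ the module $B^{(3,3,3),n}$ is not free. Consequently, $B^{k,n}$ is not free when $k\ge9$ and $n\ge8$.
\end{theorem}

\begin{proof}
The system $\Sch_{(3,3,3)}E$ is a summand of $\Sch_{(3,3,3)}Z$, and of $Z^{\otimes k}$ for all $k\ge9$. So it suffices to show that it is not free.

First let $n=8$. By the Cauchy formula we may realize this system as the space $M$ of homogeneous polynomials of degree $9$ in $y_1,...,y_8\in\R^3$ that are invariant under common translations and under $SL_3$. Here $M_{ab}$ consists of the polynomials vanishing for $y_a=y_b$. Thus $R\otimes M$ consists of polynomials in the points $p_a=(x_a,y_a)\in\R^4$, and the condition at the edge $ab$ is vanishing for $p_a=p_b$. Restriction to $p_7=p_8$ gives an exact sequence
$$
0\rightarrow J(M)\rightarrow A\rightarrow C,
$$
where $A=J([K_8\setminus78]\otimes M)$ and $C=(R/\xi_{78}R)\otimes(M/M_{78})$.

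Let $I_1=\{1,2\}$, $I_2=\{3,4\}$, $I_3=\{5,6\}$. For $p\in\R^4$, let $\phi_i(p)$ be the $5\times5$ determinant with rows $(1,p)$ and $(1,p_a)$, $a\in\N_6\setminus I_i$. Products of three such determinants in the points $p_a$ lie in $R\otimes M$. Consider the nonzero element
$$
f=\phi_1(p_7)\,\phi_2(p_7)\,\phi_3(p_7)\in C
$$
and the polynomials
$$
F_i=\phi_i(p_8)\prod_{j\ne i}\phi_j(p_7)\prod_{a\in I_i}(x_8-x_a),\qquad i=1,2,3.
$$
We check that $F_i\in A$. Any two elements of $\N_6$ lie outside some $I_j$, so $F_i$ vanishes when two of $p_1,...,p_6$ meet. Any $a\in\N_6$ lies outside some $I_j$ with $j\ne i$, so $F_i$ vanishes for $p_7=p_a$. For $p_8=p_a$, either $\phi_i(p_8)$ or the last product vanishes.

The image of $F_i$ in $C$ is $q_if$, where $q_i=\prod_{a\in I_i}(x_7-x_a)$. The ideal $(q_1,q_2,q_3)$ has height three. So $f$ lies in the image of $A_\p$ for every $\p$ of height at most two.

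Suppose that $J(M)$ is free. By Lemma~\ref{lift}, $f$ is the restriction of some $F\in A$. Now $f$ is homogeneous of degree $12$, and is invariant under common translations of the points and under $SL_4$. Replace $F$ by its part of degree $12$, substitute $p_a-p_1$ for each $p_a$, and project onto the $SL_4$-invariants. The resulting polynomial still restricts to $f$, and still vanishes for $p_a=p_b$ whenever $ab\ne78$. By the Cauchy formula, it is a nonzero element of $\Sch_{(3,3,3,3)}E$ lying in the subspaces of all edges other than $78$. This contradicts Lemma~\ref{vanish}.

For $n>8$, localize at the point $(0,...,0,1,2,...,n-8)$. Only the conditions at the edges of $K_8$ remain. For these edges, the system $E$ on eight vertices is a direct summand of the system $E$ on $n$ vertices. So the localized module has a direct summand obtained, by a flat local extension, from the localization at the origin of the module $J(M)$ above. Since $J(M)$ is graded and not free, this summand is not free.
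\end{proof}

Theorems~\ref{positive} and \ref{negative} together answer our question.

\begin{corollary}
The polynomial block-constant maps of order $k$ have a basis for every $n$ if, and only if, $k\le8$.
\end{corollary}

%**********************************************************************
\section{Tensors on at most six coordinates}

In this last section we show that the order does not matter when $n$ is small. By the {\it biconnected components} of a graph we mean its bridges and its maximal $2$-connected subgraphs.

\begin{lemma}
\label{small}
If every biconnected component of $G$ is a unit interval graph with at most five vertices, then $[G]\otimes E^{\otimes k}$ is free for every $k$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. The spans of the $\alpha_e$ over the different components are independent, and the same holds for the $\xi_e$. Hence $J([G]\otimes E^{\otimes k})$ is, up to adjoining variables, a direct sum of tensor products over $\R$ of the corresponding modules of the components, in orders at most $k$. So we may assume that $G$ is a $2$-connected unit interval graph with $3\le n\le5$.

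Number the vertices from left to right. Reflecting the line if necessary, assume that the degree of vertex $1$ is at most that of vertex $n$. Proposition~\ref{exterior} filters $[G]\otimes E$ by chordal graphs $G_{\{c\}}$. It is enough to show that they satisfy the hypothesis of the lemma.

The $2$-connected chordal graphs on three or four vertices are $K_3$, $K_4$, and $K_4$ minus an edge. Those on five vertices arise from the last two by joining a new vertex to a clique of size at least two. All of these are unit interval graphs, except the graph $D$ formed by three triangles with a common edge.

Suppose that $G_{\{c\}}=D$. The neighbours of $c$ in $G_{\{c\}}$ are its upper neighbours in $G$, and they form a clique. So $c$ has degree two in $D$, and the common edge joins $c+1$ and $c+2$. The other two vertices are nonadjacent neighbours of $c+1$ in $G$, so they lie on opposite sides of it. Hence $c=2$, the vertices $1,2,3,4$ form a clique of $G$, and $5$ is adjacent only to $3$ and $4$. Then vertex $1$ has degree three and vertex $5$ has degree two, contrary to our assumption.
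\end{proof}

\begin{theorem}
\label{six}
For $n\le6$ the module $B^{k,n}$ is free for every $k$.
\end{theorem}

\begin{proof}
For $n\le5$, apply Lemma~\ref{small} to $K_n$. For $n=6$ we show by induction on $k$ that $E^{\otimes k}$ is free. Shapes not containing $(3,2)$ are covered by Theorem~\ref{positive}. For any other partition $\lambda$ of $k$, the system $\Sch_\lambda E$ is a summand of $\Sym^2E\otimes\Sym^3E\otimes E^{\otimes(k-5)}$. We use Proposition~\ref{lower} with $d=3$. Its first factor, tensored with $E^{\otimes(k-5)}$, is a summand of $E^{\otimes(k-1)}$ and so is free.

By Lemma~\ref{small}, it remains to see that none of the other factors is $2$-connected on all six vertices. We need only consider $G_m$ with $|L|=2$, $|K|=4$, and $\sum m_c=3$. Up to order, $m$ is $(3,0,0,0)$, $(2,1,0,0)$ or $(1,1,1,0)$. In the first two cases the vertex with the largest exponent has at most one neighbour. In the third, the vertex with exponent zero separates $L$ from the rest of $K$.
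\end{proof}

We close by stating what our results say about the big diagonal. Let $\mathcal{I}_{n,d}$ be the ideal of polynomials in $n$ points of $\R^d$ that vanish whenever two of the points coincide. Regard it as a module over the ring $R$ of polynomials in the first coordinates of the points. Sorting by degrees in the other coordinates gives
$$
\mathcal{I}_{n,d}=\bigoplus_{m_2,...,m_d\ge0}J\big(\Sym^{m_2}Z\otimes\cdots\otimes\Sym^{m_d}Z\big).
$$
Since $\Sch_{(3,3,3)}Z$ is a summand of $(\Sym^3Z)^{\otimes3}$, Theorems~\ref{negative} and \ref{six} give the following.

\begin{corollary}
The $R$-module $\mathcal{I}_{n,d}$ is free for $n\le6$ and every $d$. It is not free for $n\ge8$ and $d\ge4$.
\end{corollary}

For $d\le2$ the ideal is always free, by \cite{Haiman}. We do not know whether it is free when $n=7$ and $d\ge3$, or when $d=3$ and $n\ge8$.

%**********************************************************************
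\end{document}
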